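\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.1cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}

\title{Sharp Bounds on the Adaptivity of Universal Kernels to Box Dimension on Compact Metric Spaces}
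\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the squared RKHS norm that a continuous kernel on a compact metric space needs to approximate bounded $1/r$-Lipschitz functions on a subset, to a fixed uniform accuracy. Its growth exponent as $r\to0$ is at least the upper box dimension of the subset. We bound what is lost by choosing the kernel before the subset, in terms of the best ratio $\kappa\in[1,\infty]$ of the exponents of a bi-H\"older embedding into Hilbert space. If $\kappa=1$, one universal kernel has the optimal exponent on every subset. If $\kappa>1$, the best exponent that a kernel can guarantee on all subsets of dimension at most $m>0$ lies between $m(m+\kappa)/(m+1)$ and $\kappa m$. For every finite $\kappa>1$, each of the two bounds is attained by some space, for all $m$ at once.
\end{abstract}

\tableofcontents

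\section{Introduction}

\subsection{Quantitative Universality and Related Works}

A continuous kernel on a compact metric space $(\X,d)$ is \textit{universal} when its Reproducing Kernel Hilbert Space (RKHS) is dense in $\mathcal{C}(\X)$. Christmann and Steinwart \cite{CS10} obtained such kernels from continuous injections of $\X$ into a Hilbert space. Tanguy \cite{Tan25} wrote down an injection for every $\X$, using distances to landmarks. Existence is thus settled, but density says nothing about the size of the approximating functions. The error bounds of \cite[Section 3.2]{Tan25} contain the least RKHS norm of an $\eps$-approximation of the target, which is left unestimated. Norms of this kind drive the analysis of regularised kernel methods \cite{SC08}.

When $\X$ is a space of curves, shapes or graphs, it is usually infinite-dimensional, and one hopes that the data lie on an unknown subset of small dimension. Nearest neighbour methods exploit such structure in general metric spaces \cite{Kpo11}. On $\R^d$, Gaussian kernels with a tuned bandwidth adapt to the box dimension of the data \cite{HS21}. We ask on which compact metric spaces one kernel can serve all subsets as well as kernels tailored to them, and how much is lost on the other spaces.

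Several works study neighbouring questions. Sch\"olpple and Steinwart \cite{SS23} show that $\X$ must have small packing numbers if an RKHS with a bounded kernel contains all H\"older functions. Pegoraro \cite{Peg26} determines the inverse bounds attainable by mean embeddings of Lipschitz feature maps on a Euclidean ball, and Takhanov \cite{Tak26} compares notions of dimension induced by a given kernel. In these works the domain is fixed, whereas our subset is chosen after the kernel. Ashlagi et al.\ \cite{ALMW26} exhibit a class that is learnable with a margin but cannot be reduced to learnable linear classification in a Banach space. Closest in spirit to our lower bound is the theorem of Andoni, Krauthgamer and Razenshteyn \cite{AKR18}, which turns sketches of a \textit{normed} space into embeddings; see \cite{KN19} for limits to its extension to metrics.

\subsection{Approximation Cost and Dimension in an RKHS}

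Throughout, $\X$ is a compact metric space of diameter $D_\X>0$, balls $B(x,\rho)$ are closed, and subsets $\Y\subset\X$ are non-empty. Kernels on $\X$ are continuous, symmetric and positive definite. We normalise them by $k(x,x)\le1$, which changes none of the exponents below. We write $H_k$ for the RKHS and $\|\cdot\|_k$ for its norm, and use three classical facts \cite{Aro50,SC08}:
\begin{itemize}
\item[(F1)] If $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, then $h=\langle w,\Phi(\cdot)\rangle$ belongs to $H_k$ and $\|h\|_k\le\|w\|$.
\item[(F2)] A function in the RKHS of a restriction of $k$ extends to an element of $H_k$ of the same norm.
\item[(F3)] If $c>0$ and $k-ck'$ is positive definite, then $H_{k'}\subset H_k$ and $\|h\|_k^2\le c^{-1}\|h\|_{k'}^2$.
\end{itemize}
For probability measures, set $M(P):=\int k(\cdot,x)\dd P(x)$ and $\MMD(P,Q):=\|M(P)-M(Q)\|_k$.

Let $N(\Y,\rho)$ be the least number of balls of $\X$ of radius $\rho$ that cover $\Y$. The upper box dimension of $\Y$ is
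$$\dim\Y:=\limsup_{\rho\to0}\frac{\log N(\Y,\rho)}{\log(1/\rho)}.$$
A $\rho$-\textit{net} of $\Y$ is a maximal subset whose points are more than $\rho$ apart. Its cardinality is between $N(\Y,\rho)$ and $N(\Y,\rho/2)$.

We fix an accuracy $\eps\in(0,1)$. Neither our kernels nor our bounds on exponents depend on it.

\begin{definition}
The \textit{cost} of $k$ on $\Y$ at resolution $r>0$ is
$$A_k(\Y,r):=\sup_f\ \inf\Big\{\|h\|_k^2:\ h\in H_k,\ \sup_\Y|f-h|\le\eps\Big\},$$
where $f$ ranges over the $1/r$-Lipschitz functions $\X\to[-1,1]$ and $\inf\emptyset=\infty$. For $m>0$, we set
$$\dim_k\Y:=\limsup_{r\to0}\frac{\log A_k(\Y,r)}{\log(1/r)},\qquad
\Delta_\X(m):=\inf_k\ \sup_{\dim\Y\le m}\ \dim_k\Y.$$
\end{definition}

The inner infimum in $A_k$ is the quantity $\|h[\eps,f]\|_H^2$ of \cite{Tan25}, for the kernel restricted to $\Y$. We will compare $\Delta_\X$ with an invariant that does not involve kernels.

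\begin{definition}
For $\sigma\ge1$, a map $\psi$ from $\X$ to a Hilbert space is a $\sigma$-\textit{embedding} if there are $a,c,C>0$ such that
\begin{equation}\label{eqn:embedding}
\forall x,y\in\X,\quad c\,d(x,y)^{a\sigma}\le\|\psi(x)-\psi(y)\|\le C\,d(x,y)^a.
\end{equation}
We let $\kappa(\X)\in[1,\infty]$ be the infimum of the $\sigma$ for which a $\sigma$-embedding exists.
\end{definition}

Since $\psi(\X)$ is compact, the target can always be taken to be $\ell^2$. All our lower bounds pass through the following observation.

\begin{lemma}\label{lemma:basic}
Let $k$ be a kernel on $\X$.
\begin{itemize}
\item[i)] If the supports of $P$ and $Q$ are contained in $\Y$ and at distance at least $2r$, then $A_k(\Y,r)\ge4(1-\eps)^2/\MMD(P,Q)^2$.
\item[ii)] Suppose that $\MMD(P_i,Q_i)\le\gamma$ for $1\le i\le J$. After exchanging $P_i$ and $Q_i$ for suitable indices, $\MMD(\frac1J\sum_iP_i,\frac1J\sum_iQ_i)^2\le\gamma^2/J$.
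\item[iii)] For every $\Y$, we have $\dim_k\Y\ge\dim\Y$.
\end{itemize}
\end{lemma}
\begin{proof}
For i), take $f:=\max(-1,1-d(\cdot,\supp P)/r)$. Any $h\in H_k$ within $\eps$ of $f$ on $\Y$ satisfies $2(1-\eps)\le\int h\,\dd(P-Q)\le\|h\|_k\MMD(P,Q)$.

For ii), exchange independently with probability $1/2$. The expected squared discrepancy is $J^{-2}\sum_i\MMD(P_i,Q_i)^2$.

For iii), the function $f=1$ gives $A_k(\Y,r)\ge(1-\eps)^2$. Pairing the points of a $2r$-net and applying ii) with $\gamma=2$, then i), gives $A_k(\Y,r)\ge(1-\eps)^2\lfloor N(\Y,2r)/2\rfloor$.
\end{proof}

\subsection{Outline and Contributions}

Write $\kappa=\kappa(\X)$. If $\kappa=1$, we construct a universal kernel with $\dim_k\Y=\dim\Y$ for every $\Y$. Our main result is that every compact metric space with $\kappa>1$ satisfies
\begin{equation}\label{eqn:main}
\forall m>0,\qquad \frac{m(m+\kappa)}{m+1}\ \le\ \Delta_\X(m)\ \le\ \kappa m,
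\end{equation}
and that neither bound can be improved for any $m$ or $\kappa$.

\paragraph{Adaptive universal kernels in Section \ref{sec:upper}} For finite $\kappa$, Theorem \ref{thm:upper} gives one universal kernel that achieves the upper bound for all $m$. Theorem \ref{thm:explicit} gives an explicit kernel, built from distances to landmarks, which loses a factor of at most $1+p$ when $\X$ has finite entropy exponent $p$. It loses nothing when $\dim\X<\infty$.

\paragraph{The lower bound in Section \ref{sec:lower}} Theorem \ref{thm:lower} is a quantitative converse to the constructions of \cite{CS10,Tan25}: from any kernel of low cost, we build a Hilbert embedding. The main step is to minimise, over the probability measures on each ball, the convex functional $P\mapsto\|M(P)\|_k^2$ singled out in \cite[Section 2.2]{Tan25}. As a consequence, $\Delta_\X(m)\le m$ for a single $m>0$ already forces $\kappa=1$ (Corollary \ref{cor:characterisation}).

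\paragraph{Sharpness in Section \ref{sec:sharp}} The upper bound is attained by H\"older balls with the supremum norm (Theorem \ref{thm:multiplicative}). For instance, $\Delta_\X(m)=3m/2$ on the space of $1$-Lipschitz functions $[0,1]\to[-1,1]$. One might then expect the formula $\Delta_\X(m)=\kappa m$ to hold whenever $\kappa>1$, but it does not. For each finite $\kappa>1$, Theorem \ref{thm:additive} gives a space that attains the lower bound, so that $\Delta_\X(m)<m+\kappa-1$ however large $m$ is.

Our results concern exponents of RKHS norms. We claim no lower bound for estimators whose norm is not controlled, and the subsets in our lower bounds are countable compact sets rather than manifolds.

\section{Adaptive Universal Kernels on a Compact Metric Space}\label{sec:upper}

\subsection{Laplace Kernels of a Hilbert Embedding}

We begin with an approximation lemma. It uses the representation of the Laplace kernel by random partitions, as in the random binning features of \cite{RR07}.

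\begin{lemma}\label{lemma:laplace}
Let $\psi:\X\to\ell^2$ be continuous, let $\beta,\rho>0$, and set $k_\beta(x,y):=e^{-\beta\|\psi(x)-\psi(y)\|}$. Take $y_1,\dots,y_J\in\X$ and a $1/r$-Lipschitz $f:\X\to[-1,1]$. There is $h\in H_{k_\beta}$ with $\|h\|_{k_\beta}^2\le J$ such that, for all $x\in\X$,
\begin{equation}\label{eqn:laplace}
|f(x)-h(x)|\le\frac\rho r+\beta\min_i\|\psi(x)-\psi(y_i)\|+2\sum_{i:\,d(x,y_i)>\rho}k_\beta(x,y_i).
\end{equation}
\end{lemma}
\begin{proof}
For each $x$, condition \eqref{eqn:laplace} is weakly closed in $h$. By weak compactness of balls and (F2), it suffices to construct $h$ on a finite set $E\subset\X$ containing the $y_i$.

For a standard Gaussian vector $G$ in the span of $\psi(E)$, we have $\|v\|=\sqrt{\pi/2}\,\E|\langle G,v\rangle|$ on that span. Moreover, $|s-t|=\int_\R|\one_{s>u}-\one_{t>u}|\dd u$. Hence there are weights $w_S\ge0$ with
$$\forall x,y\in E,\quad\|\psi(x)-\psi(y)\|=\sum_{S\subset E}w_S|\one_S(x)-\one_S(y)|.$$
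Select each $S$ independently with probability $1-e^{-\beta w_S}$, and consider the partition of $E$ generated by the selected sets. Two points share a cell with probability $k_\beta(x,y)$, so the random vector of cell indicators is a feature map for $k_\beta$.

On each cell containing some $y_i$, let $g$ equal $f(y_i)$ for the least such $i$. Let $g=0$ on the other cells, and set $h:=\E g$. At most $J$ cells carry a non-zero value, so $\|h\|_{k_\beta}^2\le J$ by (F1).

The cell of $x$ contains no $y_i$ with probability at most $\beta\min_i\|\psi(x)-\psi(y_i)\|$, and then $|f(x)-g(x)|\le1$. It contains some $y_i$ with $d(x,y_i)>\rho$ with probability at most the sum in \eqref{eqn:laplace}, and then the error is at most $2$. In the remaining case the error is at most $\rho/r$.
\end{proof}

Given a continuous map $\psi:\X\to\ell^2$, we mix the bandwidths and define
\begin{equation}\label{eqn:kpsi}
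k_\psi(x,y):=\sum_{l\ge1}\frac{\exp(-2^l\|\psi(x)-\psi(y)\|)}{l(l+1)}.
\end{equation}

\begin{prop}\label{prop:kpsi}
If $\psi$ is injective, then $k_\psi$ is universal. If $\psi$ is a $\sigma$-embedding, then $\dim_{k_\psi}\Y\le\sigma\dim\Y$ for every $\Y$.
\end{prop}
\begin{proof}
Each $t\mapsto e^{-\beta\sqrt t}$ is the Laplace transform of a probability measure on $(0,\infty)$. Thus $k_\psi$ is a mixture of Gaussian kernels on $\psi(\X)$, composed with $\psi$. Such mixtures are universal on compact subsets of $\ell^2$ (\cite{SZ21,ZGD24}, see \cite[Section 1.2]{Tan25}). An injective $\psi$ is a homeomorphism onto its image, which proves the first claim.

Assume \eqref{eqn:embedding} and $\dim\Y<m<\infty$, and take $\sigma<\sigma'<\tau$. For small $r$, cover $\Y$ by $J\le r^{-\tau m}$ balls $B(y_i,r^\tau)$. Apply Lemma \ref{lemma:laplace} with $\rho=\eps r/2$ and $\beta=2^l\in[r^{-a\sigma'},2r^{-a\sigma'})$. On $\Y$, the error is at most
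$$\frac\eps2+2Cr^{a(\tau-\sigma')}+2r^{-\tau m}\exp\big(-c(\eps/2)^{a\sigma}r^{-a(\sigma'-\sigma)}\big),$$
which is below $\eps$ for small $r$. By (F3), $A_{k_\psi}(\Y,r)\le l(l+1)r^{-\tau m}$, where $l=O(\log(1/r))$. We conclude by letting $\tau\downarrow\sigma$ and $m\downarrow\dim\Y$.
\end{proof}

\begin{theorem}\label{thm:upper}
If $\kappa(\X)<\infty$, there is a universal kernel $k$ on $\X$ such that
$$\forall\,\Y\subset\X,\quad\dim\Y\le\dim_k\Y\le\kappa(\X)\dim\Y.$$
\end{theorem}
\begin{proof}
Take $\sigma_i$-embeddings $\psi_i$ with $\sigma_i\to\kappa(\X)$, and set $k:=\sum_{i\ge1}2^{-i}k_{\psi_i}$. The result follows from Proposition \ref{prop:kpsi}, (F3) and Lemma \ref{lemma:basic} iii).
\end{proof}

\subsection{An Explicit Embedding by Landmarks}

As in \cite{Tan25}, we describe a point by its distances to landmarks. We pass these distances through exponential weights, so that the number of landmarks enters only through its logarithm. This device is familiar from random decompositions of metrics \cite{MPX13}.

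\begin{lemma}\label{lemma:landmarks}
Let $u>0$ and $J\ge1$, and let $Z\subset\X$ be a finite set with at most $J$ points in each ball of radius $2u$. Set $\lambda:=\log(1+J)/u$, and define $w,\psi:\X\to\R^{Z\cup\{*\}}$ by
$$w_z(x):=e^{\lambda(2u-d(x,z))_+}-1,\qquad w_*(x):=J,\qquad\psi(x):=\sqrt{2w(x)/\|w(x)\|_1},$$
with the square root taken coordinatewise. Then $\|\psi(x)-\psi(y)\|^2\le8\lambda\,d(x,y)$ for all $x,y$. Moreover, $\|\psi(x)-\psi(y)\|\ge1$ whenever $d(x,Z)\le u$ and $d(x,y)\ge4u$.
\end{lemma}
\begin{proof}
The mean value theorem gives $|w_z(x)-w_z(y)|\le\lambda d(x,y)(1+w_z(x)+w_z(y))$, and the left side is non-zero for at most $2J$ landmarks. Since $w_*=J$,
$$\|w(x)-w(y)\|_1\le\lambda d(x,y)\big(\|w(x)\|_1+\|w(y)\|_1\big).$$
With $\pi(x):=w(x)/\|w(x)\|_1$, we deduce that
$$\|\psi(x)-\psi(y)\|^2\le2\|\pi(x)-\pi(y)\|_1\le\frac{4\|w(x)-w(y)\|_1}{\max(\|w(x)\|_1,\|w(y)\|_1)}\le8\lambda d(x,y).$$
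If $d(x,Z)\le u$, then $w_z(x)\ge J$ for some $z\in Z$, so $\sum_{z\in Z}\pi_z(x)\ge1/2$. If also $d(x,y)\ge4u$, no $z\in Z$ has positive weight at both points. Hence $\|\psi(x)-\psi(y)\|^2\ge2\sum_{z\in Z}\pi_z(x)\ge1$.
\end{proof}

For $j\ge1$, let $u_j:=2^{-j-2}D_\X$, and let $Z_j$ be the set of centres of a smallest cover of $\X$ by balls of radius $u_j$. Lemma \ref{lemma:landmarks} with $J=|Z_j|$ provides $\lambda_j$ and $\psi_j$. We combine the scales in a direct sum, in the manner of Assouad \cite{Ass83}, and introduce the \textit{entropy exponent}:
$$\psi_\star:=\bigoplus_{j\ge1}\frac{\psi_j}{j\sqrt{\lambda_j}},\qquad p(\X):=\limsup_{\rho\to0}\frac{\log\log(1+N(\X,\rho))}{\log(1/\rho)}.$$

\begin{theorem}\label{thm:explicit}
The kernel $k:=k_{\psi_\star}$ is universal on $\X$. If $p(\X)<\infty$, then $\kappa(\X)\le1+p(\X)$ and $\dim_k\Y\le(1+p(\X))\dim\Y$ for every $\Y$.
\end{theorem}
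\begin{proof}
The direct sum converges because $\|\psi_j(x)\|^2=2$ and $1/\lambda_j\le u_j/\log2$. For $x\ne y$, choose $j$ with $4u_j<d(x,y)\le8u_j$. Lemma \ref{lemma:landmarks} gives
$$\frac{u_j}{j^2\log(1+N(\X,u_j))}\le\|\psi_\star(x)-\psi_\star(y)\|^2\le14\,d(x,y).$$
So $\psi_\star$ is a continuous injection, and it is a $\sigma$-embedding with $a=1/2$ for every $\sigma>1+p(\X)$. Proposition \ref{prop:kpsi} concludes.
\end{proof}

A finite-dimensional space has $p(\X)=0$. Applying Theorem \ref{thm:explicit} to the closure of a finite-dimensional $\Y$, we see that $\dim\Y$ is exactly the best exponent of a kernel tailored to $\Y$.

\section{A Lower Bound for All Kernels}\label{sec:lower}

In this section, $k$ is an arbitrary kernel on $\X$. We build a Hilbert embedding from two maps at each scale. The first separates two points when $k$ separates the balls around them. The second uses landmarks and handles the remaining pairs, which are locally few unless $k$ is expensive on some small set.

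\subsection{Embedding by Equilibrium Measures}

For $t\ge0$, let $K_t(x)$ be the set of the $M(P)$ with $P$ a probability measure on $B(x,t)$. Since $k$ is continuous, this is a compact convex subset of the unit ball of $H_k$. For $\delta>0$, define
$$\Gamma_\delta(x,y):=\min\{\|v-v'\|_k:\ v\in K_\delta(x),\ v'\in K_\delta(y)\}.$$
The element of least norm of $K_t(x)$ need not vary regularly with $x$. It does so on average over the radius, much as in partitions by balls of random radius \cite{CKR05}.

\begin{prop}\label{prop:equilibrium}
For every $\delta>0$, there is a map $\psi$ from $\X$ to a Hilbert space such that
$$\forall x,y\in\X,\quad\Gamma_\delta(x,y)^2\le\|\psi(x)-\psi(y)\|^2\le\frac{4\,d(x,y)}\delta.$$
\end{prop}
\begin{proof}
Let $v_t(x)$ be the element of least norm of $K_t(x)$, and let $e_x(t):=\|v_t(x)\|_k^2$. The function $e_x$ is non-increasing with values in $[0,1]$. For $v\in K_t(x)$, optimality gives $\langle v-v_t(x),v_t(x)\rangle_k\ge0$, and thus
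\begin{equation}\label{eqn:pythagoras}
\|v-v_t(x)\|_k^2\le\|v\|_k^2-e_x(t).
\end{equation}
In particular $\|v_t(x)-v_{t'}(x)\|_k^2\le|e_x(t)-e_x(t')|$, so $t\mapsto v_t(x)$ is continuous outside a countable set. It therefore defines an element $\psi(x)$ of $L^2([0,\delta],\dd t/\delta;H_k)$. The lower bound holds because $v_t(x)\in K_\delta(x)$ for $t\le\delta$.

Let $s:=d(x,y)$. Both $v_t(x)$ and $v_t(y)$ belong to $K_{t+s}(x)$. Comparing each with $v_{t+s}(x)$ by \eqref{eqn:pythagoras}, we get
$$\|v_t(x)-v_t(y)\|_k^2\le2e_x(t)+2e_y(t)-4e_x(t+s).$$
Averaging this inequality with its symmetric version yields
$$\|v_t(x)-v_t(y)\|_k^2\le2\big(e_x(t)-e_x(t+s)\big)+2\big(e_y(t)-e_y(t+s)\big).$$
Finally, $\int_0^\delta(e_x(t)-e_x(t+s))\dd t=\int_0^se_x-\int_\delta^{\delta+s}e_x\le s$, and likewise for $y$.
\end{proof}

\subsection{Constructing an Expensive Subset}

\begin{definition}\label{def:witness}
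Let $m>0$, $\tau>1$ and $r\in(0,1)$. An $(m,\tau)$-\textit{witness at scale} $r$ is a pair of probability measures $P,Q$ on $\X$ such that:
\begin{itemize}
\item their supports are at distance at least $r$;
\item the union of their supports has diameter at most $50r$, and is covered by at most $4r^{-m}$ balls of radius $r^\tau$;
\item $\MMD(P,Q)^2\le r^{\tau m}$.
\end{itemize}
\end{definition}

Nothing is required below the scale $r^\tau$. We obtain this missing control by sampling, following Maurey's empirical method \cite{Pis81}.

\begin{lemma}\label{lemma:assemble}
Let $m>0$ and $\tau_*\in(1,\infty]$. Suppose that for every $\tau\in(1,\tau_*)$ there are $(m,\tau)$-witnesses at arbitrarily small scales. Then some countable compact $\Y\subset\X$ satisfies $\dim\Y\le m$ and $\dim_k\Y\ge\tau_*m$.
\end{lemma}
\begin{proof}
Given a witness, let $\hat P,\hat Q$ be the empirical measures of independent samples of size $n:=\lceil r^{-\t au m}\rceil$ from $P$ and $Q$. Since $k(x,x)\le1$,
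$$\E\MMD(\hat P,\hat Q)^2\le\MMD(P,Q)^2+2/n\le3r^{\tau m}.$$
Fix samples inside the supports that achieve this bound, and let $F$ be their union. Lemma \ref{lemma:basic} i) gives
\begin{equation}\label{eqn:finite_cost}
A_k(F,r/2)\ge(1-\eps)^2r^{-\tau m}.
\end{equation}
We have $N(F,\rho)=1$ for $\rho\ge50r$, then $N(F,\rho)\le4r^{-m}$ for $r^\tau\le\rho<50r$, and $N(F,\rho)\le2n\le4r^{-\tau m}$ for $\rho<r^\tau$. In all cases,
\begin{equation}\label{eqn:finite_cover}
\forall\rho\in(0,1],\quad N(F,\rho)\le4\cdot50^m\rho^{-m}.
\end{equation}
Construct such sets $F_j$ along sequences $\tau_j\uparrow\tau_*$ and $r_j\to0$. Their diameters tend to zero. By compactness, after extracting a subsequence and renumbering, $F_j\subset B(x_\infty,2^{-j})$ for some $x_\infty\in\X$.

The set $\Y:=\{x_\infty\}\cup\bigcup_{j\ge1}F_j$ is countable and compact. All but at most $\log_2(1/\rho)$ of the $F_j$ lie in $B(x_\infty,\rho)$, so \eqref{eqn:finite_cover} gives $\dim\Y\le m$. Since $A_k(\Y,\cdot)\ge A_k(F_j,\cdot)$, inequality \eqref{eqn:finite_cost} gives $\dim_k\Y\ge\tau_*m$.
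\end{proof}

\subsection{Showing that Adaptivity Forces an Embedding}

\begin{theorem}\label{thm:lower}
Suppose that $\kappa:=\kappa(\X)\in(1,\infty]$. For every continuous kernel $k$ on $\X$ and every $m>0$, there is a countable compact $\Y\subset\X$ with
$$\dim\Y\le m\qquad\text{and}\qquad\dim_k\Y\ge\frac{m(m+\kappa)}{m+1}.$$
\end{theorem}
\begin{proof}
Take $1<\tau<(m+\kappa)/(m+1)$, so that $\sigma:=\tau+m(\tau-1)$ lies in $(1,\kappa)$. By Lemma \ref{lemma:assemble}, it suffices to find $(m,\tau)$-witnesses at arbitrarily small scales. We assume that there is none at any sufficiently small scale, and prove that $\kappa\le\sigma$.

\textit{Step 1: the pairs that $k$ fails to separate.} Let $r$ be small, and set
$$\delta:=r^\tau\le r/2,\qquad\gamma^2:=r^{m(\tau-1)},\qquad J:=\lceil r^{-m}\rceil.$$
Call a pair $\{x,y\}$ \textit{bad} if $8r<d(x,y)\le16r$ and $\Gamma_\delta(x,y)<\gamma$. Choose a maximal family of disjoint bad pairs whose endpoints are all more than $2r$ apart. The set $Z$ of these endpoints is finite by compactness. By maximality, every bad pair has an endpoint within $2r$ of $Z$.

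\textit{Step 2: each ball of radius $4r$ contains fewer than $J$ points of $Z$.} Suppose that $B(x,4r)$ contains $J$ such points. They belong to distinct pairs $\{x_i,y_i\}$ of the family, and these pairs lie in $B(x,20r)$. Choose $P_i$ on $B(x_i,\delta)$ and $Q_i$ on $B(y_i,\delta)$ with $\MMD(P_i,Q_i)<\gamma$. Lemma \ref{lemma:basic} ii) provides averages $P,Q$ with
$$\MMD(P,Q)^2\le\gamma^2/J\le r^{\tau m}.$$
Their supports are at distance at least $2r-2\delta\ge r$. The union of the supports has diameter at most $41r$, and is covered by $2J\le4r^{-m}$ balls of radius $\delta$. This is a witness, contrary to our assumption.

\textit{Step 3: a map for one scale.} Let $\psi'$ be given by Proposition \ref{prop:equilibrium}. By Step 2, Lemma \ref{lemma:landmarks} applies to $Z$ with $u=2r$, and gives a map $\psi''$. Set $\psi_r:=\gamma^{-1}\psi'\oplus\psi''$. Then
$$8r<d(x,y)\le16r\quad\Longrightarrow\quad\|\psi_r(x)-\psi_r(y)\|\ge1.$$
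Indeed, the first component ensures this when the pair is not bad, and the second when it is bad. Since $\gamma^2\delta=r^\sigma$ and $\sigma>1$, we also have, for small $r$ and all $x,y$,
$$\|\psi_r(x)-\psi_r(y)\|^2\le\Big(\frac4{\gamma^2\delta}+\frac{4\log(1+J)}r\Big)d(x,y)\le5r^{-\sigma}d(x,y).$$

\textit{Step 4: combining the scales.} Suppose that Step 3 holds for $r\le2^{-j_0}$, with $j_0\ge1$. Take a dense sequence $(x_n)_{n\ge1}$ in $\X$. As in \cite[Section 2.1]{Tan25}, the map $\varphi(x):=(2^{-n}d(x,x_n))_n$ is a Lipschitz injection into $\ell^2$. Define
$$\psi(x):=\varphi(x)\oplus\bigoplus_{j\ge j_0}\frac{2^{-j\sigma/2}}j\big(\psi_{2^{-j}}(x)-\psi_{2^{-j}}(x_1)\big).$$
By Step 3, the sum converges and $\|\psi(x)-\psi(y)\|^2\le C\,d(x,y)$. If $8\cdot2^{-j}<d(x,y)\le16\cdot2^{-j}$ with $j\ge j_0$, then
$$\|\psi(x)-\psi(y)\|^2\ge j^{-2}\big(d(x,y)/16\big)^\sigma.$$
On the compact set of pairs with $d(x,y)\ge16\cdot2^{-j_0}$, the quantity $\|\varphi(x)-\varphi(y)\|$ is bounded away from zero. Hence $\psi$ is a $\sigma'$-embedding for every $\sigma'>\sigma$, which contradicts $\sigma<\kappa$.
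\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} prove \eqref{eqn:main}, and give the following characterisations.

\begin{corollary}\label{cor:characterisation}
Let $\X$ be a compact metric space and fix any $m>0$.
\begin{itemize}
\item[i)] We have $\Delta_\X(m)\le m$ if and only if $\kappa(\X)=1$, and this holds if and only if some universal kernel satisfies $\dim_k\Y=\dim\Y$ for every $\Y$.
\item[ii)] We have $\Delta_\X(m)<\infty$ if and only if $\X$ admits a bi-H\"older embedding into a Hilbert space.
\item[iii)] If $\kappa(\X)$ is finite, it is the least $c\ge1$ for which some kernel satisfies $\dim_k\Y\le c\dim\Y$ for every $\Y$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{thm:upper} provides the kernels. Conversely, the bound of Theorem \ref{thm:lower} exceeds $m$ when $\kappa>1$ and is infinite when $\kappa=\infty$. Its ratio to $m$ tends to $\kappa$ as $m\to0$.
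\end{proof}

\paragraph{Bandwidth selection and margins} Given kernels $k_1,k_2,\dots$, apply Theorem \ref{thm:lower} to $\frac12\sum_ii^{-2}k_i$ and use (F3). The lower bound persists even if, at resolution $r$, one may choose the best of the first $r^{-o(1)}$ kernels after seeing $\Y$ and $f$.

The bound also persists if one only asks for a small hinge loss. In Lemma \ref{lemma:assemble}, take $\hat P$ and $\hat Q$ as the laws of two equally likely classes. These classes are at distance at least $r$, yet every $h\in H_k$ has hinge risk at least $1-r^{\tau m/2}\|h\|_k$.

\section{Sharpness of Both Bounds}\label{sec:sharp}

\subsection{A Multiplicative Loss on Function Spaces}

We first show that large cubes with the supremum norm contain witnesses. The proof is a higher-order form of the Fourier computation behind the metric cotype of Hilbert space \cite{MN08}.

\begin{prop}\label{prop:cubes}
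Let $p,c>0$. Suppose that, for all small $r$, the space $\X$ contains an isometric copy of $([-r,r]^{2n},\|\cdot\|_\infty)$ with $n\ge cr^{-p}$. Then $\Delta_\X(m)\ge(1+p/2)m$ for every $m>0$.
\end{prop}
\begin{proof}
Fix a kernel $k$, a number $\tau\in(1,1+p/2)$ and an integer $l$ with $l(p+2-2\tau)>\tau m$. Let $r$ be small and $\eta:=r^{\tau-1}$. Map the torus $(\R/2\pi\Z)^n$ into the cube by $\iota(\theta):=(r\cos\theta_i,r\sin\theta_i)_{i\le n}$.

Choose $\theta$ uniformly on the torus, and independently a uniform $l$-element subset $I\subset\{1,\dots,n\}$. Given $(\theta,I)$, let $P$ be the law of $\iota(\theta+\pi\one_S+U)$. Here $S$ is a uniform subset of $I$ of even size, and $U$ is independent and uniform on $[-\eta,\eta]^n$. Define $Q$ in the same way with subsets of odd size.

The supports are at distance at least $\sqrt2r-2r^\tau\ge r$. Their union has diameter at most $2r$, and is covered by $2^l\le r^{-m}$ balls of radius $r^\tau$.

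Let $(c_\xi)_{\xi\in\Z^n}$ be the Fourier coefficients of $\theta\mapsto k(\cdot,\iota(\theta))$, in the complexification of $H_k$. They satisfy $\sum_\xi\|c_\xi\|^2\le1$. Writing $\sinc t:=(\sin t)/t$, the coefficients of $\theta\mapsto M(P)-M(Q)$ are
$$2c_\xi\ \one_{\{\xi_i\text{ is odd for all }i\in I\}}\prod_{i=1}^n\sinc(\eta\xi_i).$$
For $\xi_i\ne0$, we have $|\sinc(\eta\xi_i)|\le\sinc\eta\le e^{-\eta^2/6}$. If $\xi$ has $w$ odd coordinates, the indicator equals $1$ with probability at most $(w/n)^l$. Parseval's identity now gives
$$\E\MMD(P,Q)^2\le4\sup_{w\ge0}\Big(\frac wn\Big)^le^{-w\eta^2/3}\le4\Big(\frac{3l}{n\eta^2}\Big)^l\le4\Big(\frac{3l}c\Big)^lr^{l(p+2-2\tau)}.$$
For small $r$ this is at most $r^{\tau m}$, so some $(\theta,I)$ gives a witness. Lemma \ref{lemma:assemble} concludes.
\end{proof}

\begin{theorem}\label{thm:multiplicative}
Equip either of the following compact sets with the supremum norm:
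\begin{itemize}
\item[i)] the sequences $(x_j)_{j\ge1}$ with $|x_j|\le j^{-1/p}$, where $p>0$;
\item[ii)] the functions $g:[0,1]^q\to[-1,1]$ with $|g(s)-g(t)|\le\|s-t\|_\infty^\alpha$, where $q\ge1$, $\alpha\in(0,1]$ and $p:=q/\alpha$.
\end{itemize}
The resulting space has $\kappa(\X)=1+p/2$ and $\Delta_\X(m)=\kappa(\X)m$ for every $m>0$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:upper}, it suffices to check the hypothesis of Proposition \ref{prop:cubes} and the inequality $\kappa(\X)\le1+p/2$.

\textbf{Case i):} The first $\lfloor r^{-p}\rfloor$ coordinates provide the cube. For $b>1/2$, the map $\psi(x):=(j^{-b}x_j)_j$ is Lipschitz into $\ell^2$. A distance $\rho=\|x-y\|_\infty>0$ is attained at an index $j\le(2/\rho)^p$, so $\|\psi(x)-\psi(y)\|\ge2^{-pb}\rho^{1+pb}$. Let $b\downarrow1/2$.

\textbf{Case ii):} For the metric $d_\alpha(s,t):=\|s-t\|_\infty^\alpha$, a grid provides at least $cr^{-p}$ points $t_i$ at mutual distance at least $4r$. The map $x\mapsto\sum_ix_i(1-d_\alpha(\cdot,t_i)/r)_+$, on $\{|x_i|\le r\}$, is an isometry into $\X$. Next, if $\|g-g'\|_\infty=\rho$, then $|g-g'|\ge\rho/2$ on a set of measure at least $(\rho/4)^p$. The inclusion into $L^2([0,1]^q)$ is therefore a $(1+p/2)$-embedding.
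\end{proof}

The sequences with $|x_j|\le1/\log(1+j)$ form a compact space to which Proposition \ref{prop:cubes} applies for every $p$. It has $\kappa=\infty$, so every kernel on it has $\dim_k\Y=\infty$ for subsets $\Y$ of arbitrarily small dimension.

\subsection{An Additive Loss on Graphs of Large Girth}

To attain the lower bound, we need a space that embeds badly, but on which a kernel can correct each defect of the embedding separately. We start from a graph of large girth inside a Hamming cube and delete a large part of its edges. The endpoints of a deleted edge become distant, while a Hilbert map must keep some such pair close. On the other hand, small subsets only see trees, where a jump across an edge has a moderate cost. We begin with this last point.

\begin{lemma}\label{lemma:tree}
Let $T$ be a finite tree with path metric $d_T$, let $\beta\in(0,1/2]$, and take vertices $y_1,\dots,y_J$ with $J\ge1$. Suppose that $f:T\to[-1,1]$ changes value across at most $I$ edges. There is a function $h$ on $T$, of squared norm at most $17J+8I/\beta$ for the kernel $e^{-\beta d_T}$, such that
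$$\forall x\in T,\quad|f(x)-h(x)|\le\beta\min_id_T(x,y_i).$$
\end{lemma}
\begin{proof}
Choose a root $o$ and set $b:=e^{-\beta}$. Write $v^-$ for the parent of $v$, and $v\preceq x$ when $v$ is on the path from $o$ to $x$. With $\phi_v(x):=b^{d_T(v,x)}\one_{v\preceq x}$, telescoping sums give, for any function $h$,
\begin{align*}
b^{d_T(x,y)}&=\phi_o(x)\phi_o(y)+(1-b^2)\sum_{v\ne o}\phi_v(x)\phi_v(y),\\
h&=h(o)\phi_o+\sum_{v\ne o}\big(h(v)-bh(v^-)\big)\phi_v.
\end{align*}
Since $1-b^2\ge\beta$, fact (F1) yields
\begin{equation}\label{eqn:tree_norm}
\|h\|^2\le h(o)^2+\frac1\beta\sum_{v\ne o}\big(h(v)-bh(v^-)\big)^2.
\end{equation}
Let $\xi(v)$ be the maximum of $(1-\beta d_T(v,y_i))_+$ over the $i$ with $v\preceq y_i$, and $0$ if there is none. Its support has at most $2J/\beta$ vertices, and $\xi(v)\le\xi(v^-)+\beta$. Define a cut-off recursively by
$$\chi(o):=\xi(o),\qquad\chi(v):=\max\big(\xi(v),\,b\chi(v^-)\big).$$
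Then $\xi\le\chi\le1$. The increment $\chi(v)-b\chi(v^-)$ vanishes outside the support of $\xi$, and lies between $0$ and $(\xi(v)-b\xi(v^-))_+\le2\beta$. If $v$ is the last common ancestor of $x$ and $y_i$, then
$$\chi(x)\ge b^{d_T(v,x)}\xi(v)\ge1-\beta d_T(x,y_i).$$
So $h:=\chi f$ has the required accuracy. Moreover,
$$h(v)-bh(v^-)=f(v)\big(\chi(v)-b\chi(v^-)\big)+b\chi(v^-)\big(f(v)-f(v^-)\big).$$
The sum in \eqref{eqn:tree_norm} is thus at most $2(2J/\beta)(2\beta)^2+8I=16J\beta+8I$.
\end{proof}

The next lemma combines the mod $2$ homology cover used by Arzhantseva, Guentner and \v{S}pakula \cite{AGS12} with spectral sparsification. The use of subgraphs of graphs of large girth as obstacles to embeddings appears in \cite{Mat96}.

We need the following case of the theorem of Batson, Spielman and Srivastava \cite{BSS12}. Every graph $G$ on $n$ vertices has a subgraph $S$ with at most $4n$ edges, and positive weights on these edges, such that the Laplacians satisfy $L_G\le L_S\le9L_G$ as quadratic forms.

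\begin{lemma}\label{lemma:graph}
For every integer $g\ge3$, there are a finite graph $G$ of girth at least $g$, whose vertex set $V$ lies in a Hamming cube, and a set $S$ of edges of $G$, with the following properties.
\begin{itemize}
\item[i)] The Hamming distance $|x-y|$ is at most the graph distance $d_G(x,y)$, with equality if $|x-y|<g$.
\item[ii)] For every map $\psi$ from $V$ to a Hilbert space, some edge $xy$ of $G$ outside $S$ satisfies
$$\|\psi(x)-\psi(y)\|^2\le18\max_{x'y'\in S}\|\psi(x')-\psi(y')\|^2.$$
\end{itemize}
\end{lemma}
\begin{proof}
Take a finite $16$-regular graph $G_0$ of girth at least $g$ \cite{ES63}, and a vertex $o$ of $G_0$. Let $V$ consist of the sets $x$ of edges of $G_0$ whose boundary modulo $2$ is $o+v$ for some vertex $v$. This vertex is unique, and we denote it by $v(x)$. Join two elements of $V$ when they differ by one edge.

The neighbours of $x$ are obtained by adding or removing one of the edges at $v(x)$. Hence $x\mapsto v(x)$ is a covering map onto its image, and $G$ is $16$-regular of girth at least $g$. Clearly $|x-y|\le d_G(x,y)$.

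If $0<|x-y|<g$, the symmetric difference of $x$ and $y$ is a non-empty forest with at most two vertices of odd degree. It is therefore a path from $v(x)$ to $v(y)$. This path lifts to a path of length $|x-y|$ from $x$ to $y$, proving i).

Let $n:=|V|$, so that $G$ has $8n$ edges, and let $S$ be given by \cite{BSS12}. Taking traces in $L_S\le9L_G$ shows that the weights $w_{xy}$ sum to at most $72n$. Applying $L_G\le L_S$ to each coordinate of $\psi$ gives
$$\sum_{xy\notin S}\|\psi(x)-\psi(y)\|^2\le\sum_{xy\in S}w_{xy}\|\psi(x)-\psi(y)\|^2\le72n\max_{xy\in S}\|\psi(x)-\psi(y)\|^2.$$
The first sum runs over at least $4n$ edges of $G$, which proves ii).
\end{proof}

Fix $\kappa\in(1,\infty)$. For $j\ge1$, let $(V_j,G_j,S_j)$ be given by Lemma \ref{lemma:graph} with $g=g_j:=4^{j^2}$. Set $r_j:=2^{-j}$ and $s_j:=r_j^\kappa$. Let $\X_\kappa$ be the disjoint union of the $V_j$ and of a point $\omega$. For $x,y\in V_j$ and $z\in V_i$ with $i\ne j$, define
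$$d(x,y):=\min\big(r_j,\ s_j\,d_{S_j}(x,y)\big),\qquad d(x,z):=\max(r_i,r_j),\qquad d(x,\omega):=r_j,$$
where $d_{S_j}$ is the unweighted path distance along edges of $S_j$. Since $V_j$ has diameter at most $r_j$, this is a metric. The space is compact, with $\omega$ as its only accumulation point.

We define a kernel on $\X_\kappa$ that ignores the sets $S_j$ altogether:
\begin{equation}\label{eqn:additive_kernel}
k(x,y):=\frac12+\sum_{j\ge1}\frac{\one_{V_j}(x)\one_{V_j}(y)}{4j}\Big(\one_{x=y}+\sum_{l\ge1}\frac{\exp(-2^{-l}|x-y|)}{l(l+1)}\Big).
\end{equation}
Each exponential is a product of positive definite kernels on $\{0,1\}$. The kernel $k$ is normalised, and it is continuous because $1/j\to0$. By (F3), its RKHS contains the constants and the indicators of all isolated points, so it is universal.

\begin{theorem}\label{thm:additive}
For every $\kappa\in(1,\infty)$, we have $\kappa(\X_\kappa)=\kappa$ and
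$$\forall m>0,\quad\Delta_{\X_\kappa}(m)=\frac{m(m+\kappa)}{m+1}.$$
The universal kernel \eqref{eqn:additive_kernel} attains this value for all $m$.
\end{theorem}
\begin{proof}
\textit{Step 1: the embedding exponent.} An edge $xy$ of $G_j$ outside $S_j$ has $d_{S_j}(x,y)\ge g_j-1$, hence $d(x,y)=r_j$ for large $j$. The edges of $S_j$ have length $s_j$. For a $\sigma$-embedding, Lemma \ref{lemma:graph} ii) gives $c^2r_j^{2a\sigma}\le18C^2r_j^{2a\kappa}$ for large $j$, and so $\sigma\ge\kappa$. Thus $\kappa(\X_\kappa)\ge\kappa$.

Let $\dim\Y<m$ and $\tau:=(m+\kappa)/(m+1)\in(1,\kappa)$. We will show that $\dim_k\Y\le\tau m$. By continuity in $m$, the same bound then holds for $\dim\Y\le m$, and Theorem \ref{thm:lower} forces both claimed equalities. Below, $r$ is small, $\delta:=r^\tau<\eps r$, and implicit constants depend only on $\Y,m,\kappa$ and $\eps$.

\textit{Step 2: reduction to one graph.} Let $f_0:\X_\kappa\to[-1,1]$ be $1/r$-Lipschitz, and write $f_0=f_0(\omega)+2f$. Then $|f|\le1$ and $f$ is $1/(2r)$-Lipschitz. We must approximate $f$ within $\eps/2$.

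If $r_j\le\eps r$, then $|f|\le\eps/2$ on $V_j$ and the zero function suffices. The other indices satisfy $j=O(\log(1/r))$ and $s_j>(\eps r)^\kappa$. Fix one of them and set $\Y_j:=\Y\cap V_j$. Distinct points of $V_j$ are at least $s_j$ apart, so $|\Y_j|=O(s_j^{-m})=O(r^{-\kappa m})$.

It is enough to approximate $f$ on $\Y_j$ with squared norm $O(r^{-\tau m})$ for a kernel
\begin{equation}\label{eqn:block_kernel}
\one_{x=y}+e^{-\beta|x-y|},\qquad\beta=2^{-l},\quad1\le l=O(\log(1/r)).
\end{equation}
Indeed, by (F2) and (F3), passing to \eqref{eqn:additive_kernel} and summing over $j$ costs only a power of $\log(1/r)$.

If $s_j\ge\delta$, the term $\one_{x=y}$ represents $f$ exactly on $\Y_j$, with squared norm at most $|\Y_j|=O(\delta^{-m})$. Assume from now on that $s_j<\delta$, and choose $\beta=2^{-l}$ with
$$\frac{\eps s_j}{8\delta}<\beta\le\frac{\eps s_j}{4\delta},\qquad\text{so that}\qquad\frac1\beta=O(r^{\tau-\kappa}).$$

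\textit{Step 3: reduction to trees.} Since $s_j<r^\tau$, we have $j>(\tau/\kappa)\log_2(1/r)$. Hence $L:=2^{j^2}=\sqrt{g_j}$ eventually exceeds any fixed power of $1/r$. For small $r$,
\begin{equation}\label{eqn:large_girth}
r_j/s_j\le L,\qquad4|\Y_j|<L,\qquad|\Y_j|e^{-\beta L}\le1.
\end{equation}
Partition $\Y_j$ into the classes of the equivalence relation generated by $|x-y|\le L$. By Lemma \ref{lemma:graph} i), each class $\Y'$ lies in a ball $T$ of $G_j$ of radius $|\Y_j|L<g_j/4$. By the girth condition, $T$ is a tree on which $d_T$, $d_{G_j}$ and the Hamming distance coincide.

Define a second metric $d'$ on $T$ by giving length $s_j$ to the edges in $S_j$ and length $r_j$ to the others. The triangle inequality gives $d\le d'$.

Suppose that $x\in\Y'$ and $y\in\Y_j$ satisfy $d(x,y)<r_j$. A shortest path in $S_j$ between them has $d(x,y)/s_j\le L<g_j/2$ edges, so it is their unique geodesic in $G_j$. Consequently,
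\begin{equation}\label{eqn:local_metrics}
y\in\Y',\qquad d_T(x,y)=d(x,y)/s_j,\qquad d'(x,y)=d(x,y).
\end{equation}

\textit{Step 4: approximation on each tree.} For the metric $d$, take a coarse $(\eps r/2)$-net of $\Y_j$, with $I=O(r^{-m})$ points, and a fine $\delta$-net, with $J=O(\delta^{-m})$ points. Let $I'$ and $J'$ count their points in the class $\Y'$. Both radii are below $r_j$, so by \eqref{eqn:local_metrics} the net points covering $\Y'$ belong to $\Y'$.

Assign each vertex of $T$ to its $d'$-nearest coarse point in $\Y'$, breaking ties by a fixed order. If $x$ is assigned to $z$, so is every vertex on the path from $x$ to $z$. The cells are thus $I'$ subtrees, and only $I'-1$ edges join different cells. Let $\tilde f$ equal $f(z)$ on the cell of $z$. By \eqref{eqn:local_metrics}, a point $x\in\Y'$ in this cell has $d(x,z)\le d'(x,z)\le\eps r/2$. Hence $|f-\tilde f|\le\eps/4$ on $\Y'$.

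Apply Lemma \ref{lemma:tree} to $\tilde f$ and to the fine points in $\Y'$. By \eqref{eqn:local_metrics}, the additional error on $\Y'$ is at most $\beta\delta/s_j\le\eps/4$. The squared norm is at most $17J'+8I'/\beta$.

\textit{Step 5: summing over the classes.} Let $K$ be the matrix $(e^{-\beta|x-y|})_{x,y\in\Y_j}$, and let $K_0$ be obtained from it by setting to zero the entries between different classes. Step 4 gives a function within $\eps/2$ of $f$ on $\Y_j$, whose squared norm for $K_0$ is at most
$$17J+\frac{8I}\beta=O\big(r^{-\tau m}+r^{-(m+\kappa-\tau)}\big)=O(r^{-\tau m}),$$
because $m+\kappa-\tau=\tau m$. By \eqref{eqn:large_girth}, the matrix $K-K_0$ has operator norm at most $|\Y_j|e^{-\beta L}\le1$. So $\mathrm{Id}+K-K_0$ is positive semi-definite, and (F3) transfers the norm bound to the kernel \eqref{eqn:block_kernel}.
\end{proof}

Theorems \ref{thm:multiplicative} and \ref{thm:additive} show that \eqref{eqn:main} is the best possible pair of bounds in terms of $m$ and $\kappa$. The embedding exponent decides whether a single kernel can have the optimal exponent on every subset, and it gives the worst ratio over all dimensions. At a given dimension, two spaces with the same embedding exponent can have different losses.

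\end{document}
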